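# SHARP ASYMPTOTICS FOR UNIFORM RECONSTRUCTION UNDER SACKS–YLVISAKER CONDITIONS OF ANY ORDER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A Gaussian process on $[0,1]$ that satisfies Sacks–Ylvisaker conditions of integer order $r\ge0$ is to be reconstructed from $n$ of its values. The error is the $p$th moment of a weighted supremum norm. For every $r$ and every positive continuous weight we compute the asymptotic constant of the minimal errors, and we show that it is attained at the quantiles of a power of the weight. For Hölder continuous weights we determine the minimal errors up to a factor $1+o(1/\ln n)$, and the same designs remain optimal among all designs at this accuracy. Natural spline interpolation attains these bounds if the mean belongs to the Sobolev space $W_2^{r+1}$.

KEYWORDS: Sacks–Ylvisaker conditions, optimal designs, regular sequence, total positivity, Gumbel distribution, uniform norm.

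## 1. INTRODUCTION

Let
$$X(t)=\mu(t)+Z(t),\qquad 0\le t\le1,$$
where $\mu$ is continuous and $Z$ is a centered Gaussian process with continuous paths and covariance kernel $R$. A reconstruction $\widehat X_T$ is a measurable $C[0,1]$-valued function of the values of $X$ on a finite design $T$. For a positive continuous weight $w$ and $1\le p<\infty$ put
$$e_p(\widehat X_T)=\Big(E\sup_t w(t)^p\,|X(t)-\widehat X_T(t)|^p\Big)^{1/p},\qquad e_{n,p}=\inf_{|T|=n}\ \inf_{\widehat X_T}e_p(\widehat X_T).$$
The symbol $\approx$ means that the quotient of the two sides tends to one.

Müller-Gronbach and Ritter (1997) proved that
$$e_{n,p}^2\approx\frac{\ln n}{2n}\int_0^1w^2(t)\,dt$$
under Sacks–Ylvisaker conditions of order zero, and that the quantiles of $w^2$ are asymptotically optimal. We improve this theorem in two directions.

First, we allow any order $r\in\mathbb N_0$. With $\nu=r+1/2$ and an explicit constant $c_r$ we obtain
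$$e_{n,p}\approx\sigma_n\sqrt{2\ln n},\qquad \sigma_n=c_r\Big(\frac1n\int_0^1w^{1/\nu}(t)\,dt\Big)^{\nu}.\tag{1}$$
Second, for Hölder continuous $w$ we show that
$$\frac{e_{n,p}^2}{\sigma_n^2}=\begin{cases}2\ln n+2\ln2+2\gamma+o(1),&r=0,\\ 2\ln n-\ln\ln n+\ln(\theta_r^2/\pi)+2\gamma+o(1),&r\ge1.\end{cases}$$
Here $\gamma$ is Euler's constant and $\theta_r$ is again explicit. In both results the quantiles of $w^{1/\nu}$ attain the bound.

The Brownian motion was treated by Ritter (1990), and Wasilkowski (1992) found the order of $e_{n,p}$ for its $r$-fold integral. Bounds up to constants for Matérn fields are given by Tuo and Wang (2019). Hüsler, Piterbarg, and Seleznjev (2003), continuing Seleznjev (1996), prove Gumbel limits and convergence of moments for piecewise linear interpolation. Their processes behave locally like a fractional Brownian motion or its integral, and they also study the choice of knots for this method. Seleznjev (2000) considers Hermite splines under mean square criteria. For the estimation of integrals, Ritter (1996) showed that quantile designs are asymptotically optimal for every $r$. We know of no published determination of the constant in (1) for $r\ge1$.

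The main difficulty is the lower bound for arbitrary designs. For $r=0$ the error process is close to a chain of independent Brownian bridges. For $r\ge1$ the error between two neighboring points depends on the whole design, and irregular spacing might conceivably help. We exclude this by a comparison lemma for totally positive kernels and a stability estimate for equidistant points.

The comparison lemma is proved by widening the intervals on which the error is small. This idea comes from the minimax theory of sums of translates, see Fenton (2000) and Farkas, Nagy, and Révész (2021). A related comparison of local maxima, for Lebesgue functions, is due to de Boor and Pinkus (1978). Our Fourier computations are in the style of Schoenberg (1973). The passage from $R$ to a Sobolev norm rests on a lemma of Müller-Gronbach and Ritter (1997); see also Ritter, Wasilkowski, and Woźniakowski (1995).

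Section 2 contains the assumptions and the theorems, and Section 3 the proofs. We write $H(R)$ for the Hilbert space with reproducing kernel $R$ and $\|\cdot\|_R$ for its norm.

## 2. RESULTS

Fix $r\in\mathbb N_0$ and put $m=r+1$ and $\nu=r+1/2$. Throughout we assume that the derivatives $R^{(i,j)}$ with $i,j\le r$ exist and are continuous on $[0,1]^2$, and that $L=R^{(r,r)}$ has the following properties.

(A) *On each of the open triangles $s>t$ and $s<t$, the kernel $L$ has continuous derivatives up to order two, which extend continuously to the closed triangle. The extensions are marked by $+$ and $-$, respectively.*

(B) *$L_-^{(1,0)}(t,t)-L_+^{(1,0)}(t,t)=1$ for all $t$.*

(C) *The functions $L^{(2,0)}(t,\cdot)$, $0\le t\le1$, taken with the value $L_+^{(2,0)}$ on the diagonal, form a bounded subset of $H(L)$.*

No boundary conditions are imposed. Examples are the $r$-fold integrated Brownian motion and the suitably scaled Matérn process of index $\nu$.

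The constants come from the space $\{f\in W_2^m(\mathbb R):f|_{\mathbb Z}=0\}$ with norm $\|f^{(m)}\|_2$. With $\lambda(y)=(2\pi y)^{-2m}$ its reproducing kernel is
$$K(s,t)=\int_{\mathbb R}\lambda(y)e^{2\pi iy(s-t)}\Big(1-\frac{\sum_k\lambda(y+k)e^{-2\pi ikt}}{\sum_k\lambda(y+k)}\Big)dy,\tag{2}$$
where the sums run over $\mathbb Z$. Put $A(y)=\sum_k\lambda(y+2k)$ and $B(y)=A(y+1)$. Define $c_r>0$ and, for $r\ge1$, $\theta_r>1$ by
$$c_r^2=K(\tfrac12,\tfrac12)=\int_0^1\frac{4A(x)B(x)}{A(x)+B(x)}\,dx,\qquad \theta_r^2=\frac{K^{(2,0)}}{K^{(2,0)}+K^{(1,1)}}(\tfrac12,\tfrac12).$$
The last denominator is negative by Lemma 3 below.

For a given design the best reconstruction is the conditional mean $\widehat X_T^*$. Let $T_n=\{t_{1,n},\dots,t_{n,n}\}$ be the regular sequence generated by $w^{1/\nu}$, that is,
$$\int_0^{t_{i,n}}w^{1/\nu}(t)\,dt=\frac{i-1}{n-1}\int_0^1w^{1/\nu}(t)\,dt .$$

**Theorem 1.** *For every positive continuous weight and $1\le p<\infty$, with $\sigma_n$ as in (1),*
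$$e_{n,p}\approx e_p(\widehat X^*_{T_n})\approx\sigma_n\sqrt{2\ln n}.$$

Since $c_0=1/2$, the case $r=0$ is the theorem of Müller-Gronbach and Ritter. For the refinement put
$$\beta_n=2\ln(2n)\quad(r=0),\qquad \beta_n=2\ln n-\ln\ln n+\ln(\theta_r^2/\pi)\quad(r\ge1).$$
Let $\mathcal E_n=\sigma_n^{-1}\sup_tw(t)|X(t)-\widehat X_T(t)|$ be the normalized error of an $n$-point reconstruction.

**Theorem 2.** *Let $w$ be positive and Hölder continuous with some exponent $\alpha\in\,]0,1]$. Then, for $1\le p<\infty$,*
$$e_{n,p}^2=\sigma_n^2\,(\beta_n+2\gamma+o(1)),$$
*and $e_p(\widehat X^*_{T_n})^2$ has the same expansion. Moreover, every sequence of $n$-point reconstructions satisfies*
$$\limsup_{n\to\infty}P(\mathcal E_n^2\le\beta_n+2x)\le\exp(-e^{-x}),\qquad x\in\mathbb R,$$
*and for $\widehat X^*_{T_n}$ these probabilities converge to the right-hand side.*

The conditional mean requires knowledge of $\mu$ and $R$. A method that requires only $r$ and $w$ is interpolation at $T_n$ by the natural spline of degree $2r+1$, which we denote by $I_n$.

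**Theorem 3.** *If $\mu\in W_2^{r+1}[0,1]$, then Theorems 1 and 2 hold, under their respective assumptions on $w$, with $I_nX$ in place of $\widehat X^*_{T_n}$.*

**Remark 1.** For $r=1$ the restriction of $K$ to $[0,1]^2$ belongs to the squared norm $\int_0^1f''^2+2\sqrt3\,(f'(0)^2+f'(1)^2)$ on the functions with $f(0)=f(1)=0$. This gives
$$c_1^2=\frac{3\sqrt3-1}{384},\qquad\theta_1^2=\frac{24+10\sqrt3}{23}.$$

**Remark 2.** Our lower bounds are uniform in the design. They therefore also hold when the $n$ points are selected sequentially, because the conditional covariance is then that of the realized design. See Traub, Wasilkowski, and Woźniakowski (1988).

**Remark 3.** For $r=0$ and the leading term, Müller-Gronbach and Ritter show that linear interpolation only needs $\mu$ to be Hölder continuous with exponent $1/2$, which is weaker than the assumption of Theorem 3. Fractional orders $r$ and general linear observations are not treated here.

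## 3. PROOFS

Write $|f|_m=\|f^{(m)}\|_2$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the design. The intervals between consecutive points of a design are called cells. The inner part of a cell consists of its points at distance at least $1/4$ from both ends. Let $\Psi$ be the standard normal tail function, and put
$$\Pi(u)=2e^{-u^2/2}\quad(r=0),\qquad \Pi(u)=\theta_r\sqrt{2/\pi}\;u^{-1}e^{-u^2/2}\quad(r\ge1).$$

We use two standard facts. Suppose that the unit ball of the reproducing kernel Hilbert space of a centered Gaussian process $Y_1$ lies in that of $Y_2$. Then the difference of the kernels is positive semidefinite, and by Anderson's inequality every weighted supremum norm of $Y_1$ is stochastically smaller than that of $Y_2$. We say that $Y_2$ *dominates* $Y_1$. Applied conditionally, Anderson's inequality also shows that $\widehat X_T^*$ has the stochastically smallest error for the design $T$.

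The second fact is Borell's inequality. The supremum norm of a Gaussian process with variances at most $\sigma^2$ exceeds its mean, or its median, by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$.

**Lemma 1.** *$H(R)$ is continuously embedded in $W_2^m[0,1]$. Let $V\supset\{0,1\}$ be a design whose largest gap $\Delta$ is sufficiently small. Then $H(R)$ has a closed subspace $H_V$ of codimension at most $|V|+r$ such that $f\mapsto f^{(r)}$ maps $H_V$ bijectively onto $\{g\in W_2^1:g|_V=0\}$, and*
$$\|f\|_R=(1+O(\Delta))\,|f|_m\qquad\text{uniformly on }H_V.$$

*Proof.* Lemma 2 of Müller-Gronbach and Ritter (1997) states the following. Under (A)–(C), the conditional covariance of $L$ given the values on $V$ lies, in the positive semidefinite order, between $1-C\Delta$ and $1+C\Delta$ times that of the Brownian bridge. Hence $\{g\in H(L):g|_V=0\}=\{g\in W_2^1:g|_V=0\}$, with $\|g\|_L=(1+O(\Delta))\|g'\|_2$ on this space. Its orthogonal complement is spanned by the Lipschitz functions $L(\cdot,v)$, $v\in V$. So $H(L)\subset W_2^1$.

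We have $f^{(r)}(t)=(f,R^{(0,r)}(\cdot,t))_R$, and these representers have the Gram kernel $L$. Thus $f\mapsto f^{(r)}$ is an isometry from the orthogonal complement of its null space onto $H(L)$. The null space has dimension at most $r$. Let $H_V$ consist of all $f$ in that complement with $f^{(r)}|_V=0$. The embedding is continuous by the closed graph theorem. $\square$

Call a centered Gaussian process $U$ on an interval $J$ *pinned at* $S$ if its Hilbert space has the norm $|\cdot|_m$, consists of functions that vanish on $S$, and contains all such functions from $W_2^m$ with compact support in the interior of $J$. Call it *clamped* if $J$ is compact and the space consists of all $f\in W_2^m(J)$ with $f|_S=0$ and $f=\dots=f^{(r)}=0$ at both ends of $J$.

Suppose that $f$ vanishes at the ends of at least $m$ consecutive cells, each of length at most $h$. Rolle's theorem, applied to groups of $m$ to $2m$ cells, gives
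$$\|f^{(j)}\|_2\le Ch^{m-j}|f|_m,\qquad 0\le j\le m,\tag{3}$$
on the union of these cells. On each of them a pinned process is therefore dominated by $Ch^r$ times a Brownian bridge, so that
$$P\big(\sup\nolimits_{\rm cell}|U|>x\big)\le2\exp(-cx^2h^{-2\nu}).\tag{4}$$

Say that $S$ is *$(b,\varepsilon)$-close to $\mathbb Z$* if it has consecutive points $s_{-b}<\dots<s_b$ with $|s_j-j|\le\varepsilon$. Here $b\ge m+8$ and $\varepsilon\le1/8$. Fix smooth functions $\chi$ and $\phi$ with supports in $]-\frac34,\frac34[$ and $]-\frac14,\frac14[$, which equal one on $[-\frac12,\frac12]$ and $[-\frac18,\frac18]$, respectively.

**Lemma 2.** *If $U$ is pinned at a set that is $(b,\varepsilon)$-close to $\mathbb Z$, then its covariance differs from $K$ by at most $C(b^{-1}+\sqrt\varepsilon)$ on $[-1,2]^2$.*

*Proof.* Let $f$ lie in the unit ball of one of the two spaces, and put $g=\chi(\cdot/b)f$. By (3), $|g|_m\le1+C/b$ and $\|g'\|_2\le C$. The squared values of $g$ at the nodes of the other space therefore sum to at most $C\varepsilon$.

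Subtract the corresponding multiples of $\phi(\cdot-j)$. The result lies in the other space, has norm at most $1+C(b^{-1}+\sqrt\varepsilon)$, and differs from $f$ by at most $C\sqrt\varepsilon$ on $[-1,2]$. Hence the norms of the functionals $f\mapsto f(s)\pm f(t)$ on the two spaces, which are bounded by (3), differ by $O(b^{-1}+\sqrt\varepsilon)$. Polarization completes the proof. $\square$

A kernel $G$ is totally positive if $G[x;y]=\det(G(x_i,y_j))\ge0$ for all increasing vectors $x,y$ of equal length.

**Lemma 3.** (i) *The covariance of the clamped process with $S=\emptyset$ is totally positive.*

(ii) *Formula (2) holds, and $t=1/2$ is the only maximizer of $K(t,t)$ in $[0,1]$. For $r\ge1$ the second derivative of $K(t,t)$ at this point is negative.*

*Proof.* The covariance $\Gamma$ of the $r$-fold integrated Brownian motion on $]0,\infty[$ is the composition of $m$ kernels $1_{\{y<x\}}$ and $m$ transposed ones. For increasing vectors, $\det(1_{\{y_j<x_i\}})$ is the indicator of $y_1<x_1\le y_2<x_2\le\cdots$. By the composition formula for determinants (Karlin, 1968), $\Gamma[x;y]$ is the volume of the section at $(x,y)$ of a convex set. It is thus nonnegative. It is also log-concave in $(x,y)$, since marginals of log-concave functions are log-concave (Prékopa, 1973).

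Condition on the values at $D=\{k,k+\eta,\dots,k+r\eta\}$. On $]0,k[$ the conditional covariance has the minors $\Gamma[x\cup D;y\cup D]/\Gamma[D;D]\ge0$. As $\eta\to0$, the divided differences on $D$ converge in quadratic mean to multiples of the derivatives at $k$, which are linearly independent. The conditional covariance therefore tends to the clamped one. This proves (i).

The Fourier transform of the function $K(\cdot,t)$ given by (2) is bounded and $O(|y|^{-2m})$, and its $1$-periodization is zero. So this function lies in $W_2^m(\mathbb R)$ and vanishes on $\mathbb Z$. The reproducing property follows from Parseval's identity, because the Fourier transform of any $f$ in the space integrates to zero against bounded $1$-periodic functions. With $\lambda_k=\lambda(x+k)$ we obtain
$$K(t,t)=\int_0^1\frac2{A+B}\sum_{k,l}\lambda_k\lambda_l\sin^2(\pi(k-l)t)\,dx,$$
which gives the formula for $c_r$.

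The conditional variance $\Gamma[T\cup t;T\cup t]/\Gamma[T;T]$ is log-concave in $t$ on each cell of $T$. By Lemma 2, $K(t,t)$ is log-concave on $]0,1[$. It is also symmetric about $1/2$. For $r=0$ it equals $t(1-t)$. For $r\ge1$ its second derivative at $1/2$ is
$$8\pi^2\int_0^1\frac{M_0M_2-M_1^2}{A+B}\,dx,\qquad M_j=\sum_k(-1)^kk^j\lambda_k .$$
The sequences $j^2(j\pm x)^{-2m}$, $j\ge1$, decrease strictly for $0<x<1$ and $m\ge2$. Hence $M_2<0$. Replacing $x$ by $1-x$ gives $\sum_k(-1)^k(k+1)^2\lambda_k>0$. The quadratic form $(y,z)\mapsto\sum_k(-1)^k(y+kz)^2\lambda_k$ is thus indefinite, and $M_0M_2<M_1^2$. Together with log-concavity this proves (ii). $\square$

**Lemma 4.** *Let $U$ be as in Lemma 2, and let $\rho c_r$ be its largest standard deviation on $[s_0,s_1]$. Uniformly as $b,u\to\infty$ and $\varepsilon\to0$,*
$$P\big(\sup\nolimits_{[s_0,s_1]}|U|>\rho c_ru\big)\approx\Pi(u).$$
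*For $r\ge1$ the same holds for the inner part of the cell, where the largest standard deviation is attained.*

*Proof.* For $r=0$ this is the tail of the Kolmogorov distribution. Let $r\ge1$. Inside the cell the covariance of $U$ is a fundamental solution of $(-1)^md^{2m}/ds^{2m}$ in each variable. It is therefore a fixed multiple of $|s-t|^{2m-1}$ plus a polynomial of degree less than $2m$ in each variable. So the convergence in Lemma 2 holds in $C^2$ near $(\frac12,\frac12)$.

With derivatives taken at that point, put
$$\kappa_1=K^{(1,1)}/(2c_r^2)>0,\qquad\kappa_2=-(K^{(2,0)}+K^{(1,1)})/(2c_r^2)>0.$$
By Lemma 3 the standard deviation $\sigma(t)$ of $U$ eventually has a unique maximizer $\tau$ in the cell, and $\tau\to1/2$. For each small $\eta>0$ the following bounds eventually hold on a neighborhood of $\tau$ of fixed radius. The correlation lies between the functions $\exp(-(\kappa_1\pm\eta)(s-t)^2)$, and $\sigma(\tau)/\sigma(t)$ lies between the functions $1+(\kappa_2\pm\eta)(t-\tau)^2$.

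For a centered stationary Gaussian process $Y$ with covariance $e^{-\kappa t^2}$ and fixed $\kappa,\kappa',d>0$, Piterbarg (1996, Theorem D.3) gives
$$P\Big(\sup_{|t|\le d}\frac{Y(t)}{1+\kappa't^2}>u\Big)\approx\Psi(u)\,E\sup_{t\in\mathbb R}e^{\sqrt2t\xi-(1+\kappa'/\kappa)t^2}=\sqrt{1+\kappa/\kappa'}\;\Psi(u),$$
where $\xi$ is standard normal. By Slepian's inequality, the one-sided exceedance probability of $U$ on the neighborhood lies between two such probabilities.

By Borell's inequality and (4), an exceedance elsewhere in the cell has probability $O(e^{-(1+c)u^2/2})$. The same inequality, applied to $U(s)-U(t)$, gives this bound for exceedances of both signs within the neighborhood. Now let $\eta\to0$, and note that $1+\kappa_1/\kappa_2=\theta_r^2$. $\square$

The next lemma compares two arbitrary designs of the same size.

**Lemma 5.** *Let $G$ be a continuous totally positive covariance kernel on a compact interval $J$, strictly positive definite in its interior. Let $v_S(t)$ denote the conditional variance given the values on $S$. Let $S$ and $T$ consist of interior points $s_1<\dots<s_k$ and $t_1<\dots<t_k$, let $s_0=t_0$ and $s_{k+1}=t_{k+1}$ be the ends of $J$, and let $t_i<\tau_i<t_{i+1}$ for $0\le i\le k$. Then there is an index $i$ with*
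$$[t_i,t_{i+1}]\subset[s_i,s_{i+1}]\qquad\text{and}\qquad v_S(\tau_i)\ge v_T(\tau_i).$$

*Proof. Step 1: smoothing.* Extend $G$ by zero and convolve it in both variables with a Gaussian density. The assertion survives the limit of vanishing bandwidth, so it suffices to treat the smoothed kernel, again called $G$.

The minors of the Gaussian kernel are strictly positive, also when repeated nodes are interpreted as consecutive derivatives (Karlin, 1968). By the composition formula the same is true of $G$. Consider $N$ functions, namely all $G(\cdot,s_j)$ and some of the $G^{(0,1)}(\cdot,s_j)$. It follows that a nontrivial combination of them has at most $N-1$ real zeros, counted with multiplicity.

*Step 2: widening one cell.* Let $\mathbf e_j$ be the unit vectors in $\mathbb R^k$. We claim that for every $S$ there are $\omega_1,\dots,\omega_k>0$ such that the directions
$$d_0=\omega_1\mathbf e_1,\qquad d_i=\omega_{i+1}\mathbf e_{i+1}-\omega_i\mathbf e_i\quad(0<i<k),\qquad d_k=-\omega_k\mathbf e_k$$
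satisfy
$$\partial_{d_i}v_S(t)<0\qquad\text{for }t\in J\setminus(S\cup[s_i,s_{i+1}]).\tag{5}$$

Let $\ell_j(t)$ be the weight of the observation at $s_j$ in the conditional mean at $t$. Let $G_S$ be the conditional covariance and $g_j=G_S^{(0,1)}(\cdot,s_j)$. Differentiation of the minimal mean squared error gives
$$\partial v_S(t)/\partial s_j=-2q_j(t),\qquad q_j=\ell_jg_j .$$
By Step 1, the zeros of $\ell_j$ are exactly the points of $S\setminus\{s_j\}$, the zeros of $g_j$ are exactly the points of $S$, and all are simple. The matrix $C_{jl}=g_j'(s_l)$ is a conditional covariance matrix of derivatives, so $C_{jj}>0$. Hence $q_j(t)$ has the sign of $t-s_j$ for $t\notin S$. This proves (5) for $i=0$ and $i=k$.

Let $0<i<k$. The continuous extension of $\ell_{i+1}/\ell_i$ to $\mathbb R\setminus\{s_{i+1}\}$ is injective, since otherwise some $\ell_{i+1}-z\ell_i$ would have $k$ zeros. It is negative outside $[s_i,s_{i+1}]$. Its modulus tends to $0$ as $t\uparrow s_i$ and to $\infty$ as $t\downarrow s_{i+1}$. So some positive number lies strictly above all values of the modulus on the left of the cell and strictly below all values on the right.

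Likewise $g_{i+1}/g_i$ extends to a continuous, negative, injective function on $\mathbb R$. Its moduli at $s_i$ and $s_{i+1}$ are
$$|C_{i,i+1}|/C_{ii}\le C_{i+1,i+1}/|C_{i,i+1}|,$$
so its modulus is increasing.

Hence there is $z_i>0$ such that $q_{i+1}/q_i<z_i$ on the left of the cell and $q_{i+1}/q_i>z_i$ on the right. Choose the weights with $\omega_i/\omega_{i+1}=z_i$. Then $\partial_{d_i}v_S=-2\omega_{i+1}q_i\,(q_{i+1}/q_i-z_i)$, which proves (5).

*Step 3: designs close to $T$.* The directions $d_i$ belonging to $T$ span $\mathbb R^k$ and sum to zero. We can therefore write $T-S=\sum_jx_jd_j$ with all $x_j\ge0$ and $x_i=0$ for some $i$. Then $s_i\le t_i$ and $s_{i+1}\ge t_{i+1}$. By (5),
$$v_S(\tau_i)-v_T(\tau_i)\ge c\,|S-T|-o(|S-T|),$$
where $c>0$ does not depend on $S$. So the lemma holds if $\max_j|s_j-t_j|<\eta_0$, for some $\eta_0>0$.

*Step 4: arbitrary designs.* Let $0<\eta<\eta_0$ be smaller than all gaps of $S$, a third of all gaps of $T$, and all distances $|\tau_i-t_j|$. Put $\zeta(x)=\min(1,(1-x/\eta)_+)$ and
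$$F_i(S')=\frac{v_{S'}(\tau_i)}{v_T(\tau_i)}\;\zeta(s_i'-t_i)\;\zeta(t_{i+1}-s'_{i+1}).$$
Let $S^*$ minimize $\max_iF_i$ on the compact set of designs whose $k+1$ gaps are all at least $\eta$. The minimum is positive, since $F_i(S^*)>0$ for the first $i$ with $s^*_{i+1}\ge t_{i+1}$. Call cell $i$ active if $F_i(S^*)$ is maximal. An active cell contains $\tau_i$ in its interior and is longer than $\eta$.

Suppose that some cell is inactive. Move $S^*$ slightly along the sum of its directions $d_i$ over all inactive cells. Only nodes between an active and an inactive cell move, and they move into the active cell. Thus the gap constraints are preserved, and the factors $\zeta$ of active cells do not increase. By (5) all active $F_i$ decrease strictly, which contradicts minimality.

So all $F_i(S^*)$ are positive, which forces $\max_j|s_j^*-t_j|<\eta$. Step 3 gives $\max_iF_i(S^*)\ge1$, and hence $\max_iF_i(S)\ge1$. For some $i$ we therefore have $v_S(\tau_i)\ge v_T(\tau_i)$, $s_i<t_i+\eta$, and $s_{i+1}>t_{i+1}-\eta$. Let $\eta\to0$. $\square$

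We shall apply Lemma 5 to nearly equidistant designs $T$ with prescribed lower bounds on the variances. They are constructed from the following first variation.

**Lemma 6.** *Let $r\ge1$. There is an even, exponentially decaying sequence $(a_j)_{j\in\mathbb Z}$ with $\widehat a(y)=\sum_ja_j\cos(2\pi jy)>0$ for all $y$ and with the following property. Let $t_{j+1}-t_j=1+\varepsilon_j$ for $j\in\mathbb Z$, where $|\varepsilon_j|\le\delta$ and $\delta$ is sufficiently small. Then some $g$ with $|g|_m=1$ vanishes at all $t_j$, is supported within distance $2\delta^{-1/2}$ of $t_0$, and satisfies*
$$g(t_0+\tfrac12)\ge c_r\Big(1+\sum_ja_j\varepsilon_j-C\delta^2\Big).$$

*Proof.* The function $\Phi=(A-B)/(A+B)$ is even and real analytic, and $\Phi(y+1)=-\Phi(y)$. It decreases strictly from $1$ to $-1$ on $[0,1]$, because $A$ is strictly convex on $]0,2[$ and symmetric about $1$.

By (2), $f=K(\cdot,\frac12)$ has the Fourier transform $e^{-\pi iy}\lambda(y)(1-\Phi(y))$. This is analytic and $O(|y|^{-2m})$ in a strip around $\mathbb R$. Hence $f$ and its derivatives up to order $2m-2\ge m$ decay exponentially. Expand
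$$\Phi(y)=\sum_j\ell_je^{2\pi i(j-1/2)y},\qquad\ell_{1-j}=\ell_j\in\mathbb R.$$
Parseval's identity gives
$$\int f^{(m)}g^{(m)}=g(\tfrac12)-\sum_j\ell_j\,g(j),\qquad g\in W_2^m(\mathbb R).\tag{6}$$
Periodizing the Fourier integral for $f'$ gives
$$f'(j)=-\int_0^1Q(x)\sin(2\pi(j-\tfrac12)x)\,dx,$$
where
$$Q(x)=(1-\Phi(x))A_1(x)+(1+\Phi(x))A_1(1-x),\qquad A_1(x)=\sum_k(2\pi(x+2k))^{1-2m}.$$
Pairing $k\ge0$ with $-k-1$ shows that $A_1>0$ on $]0,1[$. So $Q$ is positive there, and it is bounded.

Put $\alpha_j=-c_r^{-2}\ell_jf'(j)$ and $a_j=\sum_{i>j}\alpha_i$. Since $\alpha_{1-j}=-\alpha_j$, the sequence $(a_j)$ is even and decays exponentially. Summation by parts yields
$$4c_r^2\sin(\pi y)\,\widehat a(y)=2c_r^2\sum_j\alpha_j\sin(2\pi(j-\tfrac12)y)=\int_0^1Q(x)\big(\Phi(x-y)-\Phi(x+y)\big)dx.$$
For $0<x,y<1$ we have $|x-y|<\operatorname{dist}(x+y,2\mathbb Z)$, so the integrand is positive. Letting $y\to0$ gives $2\pi c_r^2\,\widehat a(0)=-\int_0^1Q\Phi'>0$. Thus $\widehat a>0$ everywhere.

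Now assume $t_0=0$. Put $x_j=t_j-j$, $b=\delta^{-1/2}$, $f_b=\chi(\cdot/b)f$, and
$$\tilde g=f_b-\sum_{|j|\le b}f_b(t_j)\,\phi(\cdot-j).$$
Since $|x_j|\le\delta|j|$, this function vanishes at all $t_j$. It has the required support, and $\tilde g(\frac12)=c_r^2$. Exponential decay and Taylor's formula give $|f_b-f|_m=O(\delta^2)$ and $f_b(t_j)=f'(j)x_j+O(\delta^2e^{-c|j|})$. By (6),
$$|\tilde g|_m^2=c_r^2\Big(1-2\sum_j\alpha_jx_j\Big)+O(\delta^2).$$
Finally $\sum_j\alpha_jx_j=\sum_ja_j\varepsilon_j$. Take $g=\tilde g/|\tilde g|_m$. $\square$

In the next two lemmas $U$ is the clamped process on $[0,k]$, pinned at an arbitrary set $S$ of $k$ interior points. The cells have lengths $h_0,\dots,h_k$. Let $\rho_ic_r$ be the largest standard deviation of $U$ on the inner part of cell $i$, with $\rho_i=0$ if that part is empty.

**Lemma 7.** *Let $r\ge1$, let $\delta$ be sufficiently small, and let $k\ge\delta^{-3}$. Suppose that $y_0,\dots,y_k\in[-\delta,\delta]$, and that for each $i$ we have $h_i\le1-\sqrt\delta$ or $\rho_i\le1+y_i$. Then*
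$$\sum_{i=0}^ky_i\ge-Ck\delta^2.$$

*Proof.* Put $y_i=0$ for all other integers $i$. Since $\widehat a$ is smooth and positive, $a$ has a convolution inverse $a'$ with $\sum_j(1+|j|)|a'_j|<\infty$ and $\sum_ja_j'=1/\widehat a(0)$.

Let $\varepsilon=a'*(y+C_1\delta^2)$, where $C_1$ is chosen below. If $C_1\delta\le1$, then $|\varepsilon_i|\le C_0\delta$ with $C_0\ge1$ independent of $C_1$. Furthermore,
$$\sum_{i=0}^k\varepsilon_i=\frac1{\widehat a(0)}\sum_{i=0}^ky_i+O(k\delta^2).$$
Choose points $t_i$, $i\in\mathbb Z$, with $t_{i+1}-t_i=1+\varepsilon_i$.

Suppose that the assertion fails with a sufficiently large $C$. Since $k\delta^2\ge1/\delta$, we then have $t_{k+1}-t_0\le k-4\delta^{-1/2}$. After a translation,
$$[t_0,t_{k+1}]\subset[2\delta^{-1/2},\,k-2\delta^{-1/2}].$$
Let $T=\{t_1,\dots,t_k\}$ and $\tau_i=t_i+\frac12$ for $0\le i\le k$. Apply Lemma 6 around each $t_i$, with $C_0\delta$ in place of $\delta$. The resulting functions are supported in $[0,k]$. For the clamped kernel we therefore get
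$$v_T(\tau_i)^{1/2}\ge c_r\big(1+y_i+C_1\delta^2-C_2\delta^2\big),$$
with $C_2$ independent of $C_1$. Take $C_1>C_2$.

By Lemmas 3(i) and 5 there is an $i$ such that cell $i$ of $S$ contains $[t_i,t_{i+1}]$ and $v_S(\tau_i)\ge v_T(\tau_i)$. Then $h_i\ge1-C_0\delta>1-\sqrt\delta$. Moreover $\tau_i$ lies in the inner part of this cell, so $\rho_i>1+y_i$. This is a contradiction. $\square$

**Lemma 8.** *For every $r\ge0$, as $u\to\infty$ and uniformly in $S$ and $u^5\le k\le u^7$,*
$$P\big(\sup\nolimits_{[0,k]}|U|>c_ru\big)\ge(1-o(1))\,k\,\Pi(u).$$

*Proof.* For $r=0$ the cells carry independent Brownian bridges. If some $h_i\ge2$, that cell alone gives the bound. Otherwise the exceedance probabilities of the cells are $(2+o(1))e^{-u^2/(2h_i)}$. The function $h\mapsto e^{-u^2/(2h)}$ is convex on $]0,2]$ for large $u$, and the mean of the $h_i$ is $k/(k+1)$. The claim follows from Jensen's inequality, independence, and $k\Pi(u)\to0$.

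Let $r\ge1$ and $\delta=u^{-3/2}$. Uniformly for $|y|\le\delta$,
$$\Pi(u/(1+y))\approx2\theta_r\Psi(u/(1+y))\approx e^{u^2y}\,\Pi(u).\tag{7}$$
If some $\rho_i>1+\delta$, a single point gives the bound, because $e^{\sqrt u}/k\to\infty$. So assume that all $\rho_i\le1+\delta$. A scaled bump function shows that $\rho_i\ge ch_i^\nu$ when $h_i\ge1$. Hence all $h_i\le C$, and (4) applies.

Let $E_i$ be the event that $|U|$ exceeds $c_ru$ on the inner part of cell $i$. Let $s$ and $t$ lie in the inner parts of different cells. Testing with $\phi(\cdot-s)$ gives $\operatorname{Var}(U(s)\mp U(t))\ge c$, and therefore
$$\operatorname{Var}(U(s)\pm U(t))\le4c_r^2(1+\delta)^2-c.$$
Borell's inequality now yields $P(E_i\cap E_j)\le Ce^{-(1+c)u^2/2}$ for $i\ne j$. The sum over all pairs is $o(k\Pi(u))$. By Bonferroni's inequality it remains to show that
$$\sum_iP(E_i)\ge(1-o(1))\,k\,\Pi(u).\tag{8}$$

Call cell $i$ deficient if $h_i\le1-\sqrt\delta$ or $\rho_i\le1-\delta$. Put $y_i=-\delta$ for deficient cells and $y_i=\rho_i-1$ for the others, and let $z_i=u^2y_i$. Lemma 7 gives
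$$\sum_iz_i\ge-Ck/u.\tag{9}$$
For a nondeficient cell, (7) implies $P(E_i)\ge(1-o(1))\theta_r^{-1}e^{z_i}\Pi(u)$. If at least $ku^{-1/4}$ cells are deficient, then by (9) the remaining $z_i$ sum to at least $k(u^{1/4}-o(1))$. As $e^z\ge z$, this proves (8).

Otherwise $\sum_i(1-h_i)_+=O(ku^{-1/4})$. Since $\sum_i(h_i-1)=-1$, we also have $\sum_i|h_i-1|=O(ku^{-1/4})$. By Markov's inequality, $S-s_i$ is $(\lfloor u^{1/16}\rfloor,u^{-1/8})$-close to $\mathbb Z$ for all but $o(k)$ indices $i$. Put $\vartheta_i=1$ for these indices and $\vartheta_i=1/\theta_r$ for the rest.

By Lemma 4 and (7), every nondeficient cell satisfies $P(E_i)\ge(1-o(1))\vartheta_ie^{z_i}\Pi(u)$. Jensen's inequality and (9) give
$$\sum_i\vartheta_ie^{z_i}\ge(k+1)\exp\Big(\frac1{k+1}\sum_i(z_i+\ln\vartheta_i)\Big)\ge(1-o(1))\,k.$$
The deficient cells contribute at most $(k+1)e^{-\sqrt u}$ to the left-hand side. This proves (8). $\square$

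*Proof of Theorem 2 and of the corresponding part of Theorem 3.* We first prove two bounds, both uniform for $\ln n\le u^2\le3\ln n$. Every $n$-point reconstruction satisfies
$$P(\mathcal E_n\le u)\le\exp\big(-(1-o(1))\,n\Pi(u)\big)+O(n^{-c}).\tag{10}$$
If $\mu\in W_2^m$, then $I_nX$ satisfies
$$P(\mathcal E_n\le u)\ge\exp\big(-(1+o(1))\,n\Pi(u)\big)-O(n^{-c}).\tag{11}$$
Note that changing $u$ by $o(1/u)$ changes $\Pi(u)$ by a factor $1+o(1)$.

*The bound (10).* Let $|T|=n$. It suffices to consider $X-\widehat X_T^*$, whose Hilbert space is $\{f\in H(R):f|_T=0\}$. Put $N=\lfloor n/\ln^3n\rfloor$ and $k=n/N$. Divide $[0,1]$ into intervals $J_1,\dots,J_N$ on which $w^{1/\nu}$ has equal integrals. On $J_j$ we have
$$w(t)\,c_r(|J_j|/k)^\nu=\sigma_n(1+O(N^{-\alpha})).$$
Let $ky_j$ be the number of points of $T$ in the interior of $J_j$, so that $\sum_jy_j\le N$. Let $U$ consist of independent clamped processes on the $J_j$, pinned at $T$, and put $p_j=P(\sup_{J_j}w|U|>\sigma_nu)$.

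For $1/2\le y_j\le2$, scaling and Lemma 8 give
$$p_j\ge(1-o(1))\,k\,\Pi(u)\,F(y_j),\qquad F(y)=y\,\Pi(uy^\nu)/\Pi(u).$$
On $[1/2,2]$, the function $-(\ln F)'$ is of exact order $u^2$, and $(\ln F)''=O(u^2)$. So $F$ is convex there for large $n$. With $D=-F'(1)$ we get
$$p_j\ge(1-o(1))\,k\,\Pi(u)\,\big(1-D(y_j-1)\big)_+.\tag{12}$$
This is trivial for $y_j>2$. It also holds for $y_j<1/2$. Indeed, adding points until there are $\lceil k/2\rceil$ does not increase $p_j$, and it gives $p_j\ge k\Pi(u)e^{cu^2}$.

Let $\mathcal W$ be the Hilbert space of $U$, and apply Lemma 1 with the ends of the $J_j$ as $V$. For each $f\in\mathcal W$ there is a unique polynomial of degree less than $r$ whose sum with $f$ lies in $H_V$. It depends linearly and continuously on $f$. Hence $\mathcal W\cap H_V$ is closed and has codimension $d\le r$ in $\mathcal W$. Write
$$U=U'+\sum_{l=1}^d\xi_lg_l,$$
where $U'$ corresponds to $\mathcal W\cap H_V$, the $g_l$ are orthonormal in $\mathcal W$, and the $\xi_l$ are standard normal. By Lemma 1, $(1+C/N)(X-\widehat X_T^*)$ dominates $U'$.

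Discard the at most $r\sqrt n$ intervals with $\sum_l\int_{J_j}(g_l^{(m)})^2>n^{-1/2}$. On the others, $\sum_lg_l^2\le CN^{-2\nu}n^{-1/2}$. There we have $w|U-U'|\le\sigma_nn^{-1/8}$ outside an event of probability $O(1/n)$. By (12), the sum of the remaining $p_j$ is at least
$$(1-o(1))\,k\,\Pi(u)\,\big(N-(1+D)r\sqrt n\big)=(1-o(1))\,n\Pi(u).$$
Independence, used at the level $u+2n^{-1/8}$, yields (10).

*The bound (11).* Let $U$ now be the process whose space is $\{f\in W_2^m[0,1]:f|_{T_n}=0\}$ with norm $|\cdot|_m$. The minimal property of natural splines gives $|f-I_nf|_m\le|f|_m$. Apply Lemma 1 to $q+1$ equidistant points, where $q=\lceil\ln^2n\rceil$, and split $Z$ according to $H_V$ and its orthogonal complement. This gives
$$X-I_nX=Y+f_0+\sum_{l=1}^d\xi_lf_l,\qquad d\le q+m.$$
Here $Y$ is dominated by $(1+C/q)U$, the $\xi_l$ are independent and standard normal, and $f_0=\mu-I_n\mu$. All $f_l$ vanish on $T_n$ and satisfy $|f_l|_m\le C$. By (3),
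$$\sum_{\rm cells}\ \sum_{l=0}^d\sup_{\rm cell}f_l^2\le\frac Cn\sum_{l=0}^d\|f_l'\|_2^2\le Cqn^{-2\nu}.$$

Call a cell exceptional if its term in this sum exceeds $q^{-4}n^{-2\nu}$, or if it is among the first or last $q$ cells. There are $O(q^5)$ exceptional cells. The process $Z-I_nZ$ is dominated by $CU$, and $\|f_0\|_\infty\le Cn^{-\nu}$. By (4), the weighted error exceeds $\sigma_n\sqrt{\ln n}$ on some exceptional cell with probability $O(n^{-c})$. On the other cells, $|X-I_nX-Y|\le C\sigma_n/q$ unless $\sum_l\xi_l^2>q^2$, which has probability $O(1/n)$.

Map a nonexceptional cell of length $h$ affinely onto $[0,1]$. The image of $T_n$ is $(q,Cq(q/n)^\alpha)$-close to $\mathbb Z$, and $wc_rh^\nu=\sigma_n(1+O(n^{-\alpha}))$ on the cell. Lemma 2 shows that $\rho=1+O(1/q)$ in Lemma 4. Hence
$$P\big(\sup\nolimits_{\rm cell}w|U|>\sigma_nu\big)=(1+o(1))\,\Pi(u).\tag{13}$$
By the Gaussian correlation inequality (Royen, 2014), a centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Applying it to $U$ on the nonexceptional cells proves (11).

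*Conclusion.* The error of $\widehat X^*_{T_n}$ does not depend on $\mu$ and is stochastically smaller than the weighted norm of $Z-I_nZ$. Thus (11) holds for $\widehat X^*_{T_n}$ with any continuous mean.

For $y=\beta_n+2x$, the quantity $n\Pi(\sqrt y)$ equals $e^{-x}$ if $r=0$ and $(2\ln n/y)^{1/2}e^{-x}$ if $r\ge1$. This proves the assertions on distributions.

For the moments we use
$$E\,\mathcal E_n^p-\beta_n^{p/2}=\frac p2\int_0^\infty y^{p/2-1}\big(1_{\{y>\beta_n\}}-P(\mathcal E_n^2\le y)\big)\,dy.$$
On $[\ln n,3\ln n]$ insert the right-hand side of (10) or (11). Since $\int_{\mathbb R}(1_{\{x>0\}}-\exp(-e^{-x}))\,dx=\gamma$, dominated convergence gives the contribution $p\,\beta_n^{p/2-1}(\gamma+o(1))$ in both cases.

For the lower bound, the range $y>3\ln n$ contributes a nonnegative amount, and the range $y<\ln n$ is negligible by (10). For the upper bound, the range $y<\ln n$ contributes a nonpositive amount. The range $y>3\ln n$ contributes $O(n^{-c})$ by Borell's inequality, because the median of $\mathcal E_n^2$ is $(2+o(1))\ln n$ and the normalized error process has bounded variances. Raising to the power $2/p$ gives $\beta_n+2\gamma+o(1)$ in both directions. $\square$

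*Proof of Theorem 1 and of the remaining part of Theorem 3.* The minimal errors are monotone in $w$. The lower bound therefore follows from Theorem 2 by approximating $w$ uniformly from below with positive Lipschitz weights.

For the upper bound we repeat the proof of (11). Hölder continuity entered only in (13). If $w$ is merely continuous, the rescaled designs are still $(b_n,\varepsilon_n)$-close to $\mathbb Z$ with $\varepsilon_n\to0$, provided that $b_n\le q$ tends to infinity slowly enough. Also $wc_rh^\nu=\sigma_n(1+o(1))$ uniformly. So the probability in (13) is at most $\Pi((1-o(1))u)$. It follows that the median of $\mathcal E_n$ is at most $(1+o(1))\sqrt{2\ln n}$. By Borell's inequality the same bound holds for $(E\,\mathcal E_n^p)^{1/p}$. $\square$
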